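# Learning Kernel Regression Models over Factorised Joins: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which kernel ridge regression predictors can be evaluated over a join without paying for the flat join result. We consider the nonconstant continuous radial kernels that are positive definite in every dimension. The query $Q$ is fixed, the database has size $N$, the ridge parameter is part of the input, and the prediction at a given test point is required to any inverse-polynomial accuracy.

The answer depends on whether the kernel is a Schwartz function, that is, smooth with rapidly decaying derivatives. If it is, and it can be evaluated efficiently, then one pass over any factorisation of the join suffices, whatever the bandwidth. A prediction takes time $O(N^{\mathit{fhtw}(Q)+\gamma})$ for every $\gamma>0$, and it has the same exponent as counting the tuples in the join. For the Gaussian kernel the overhead is polylogarithmic.

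If the kernel is not Schwartz, then for every connected query whose attributes are all features, no algorithm beats the exponent $\rho^*(Q)$ of the flat join. This assumes the Strong Exponential Time Hypothesis (SETH), in its almost-everywhere form for kernels with irregular tails. Ordinary SETH suffices for the Matérn, Laplace and rational quadratic kernels, and for the Gaussian kernel plus a constant. Under SETH, the same lower bound holds for computing the optimal training objective with any of our kernels, the Gaussian included.

## 1 Introduction

A join can have $N^{\rho^*(Q)}$ tuples and yet admit a factorisation of size $O(N^{\mathit{fhtw}(Q)})$ [3, 4]. For a star join of $m$ relations, these exponents are $m$ and $1$. Schleich's dissertation [1] and the subsequent paper [2] show that linear regression inherits the smaller exponent, because its cofactor matrix can be computed on the factorisation. The dissertation closes by asking which other models can be learned in a constant number of passes over factorised data.

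It also points to an obstacle. Radial basis functions are among the extensions it discusses, but its treatment of a basis function over several features puts those features on one path of the factorisation [1, Section 3.3]. A function of all the features then leaves nothing to factorise. Kernel ridge regression, whose prediction is the posterior mean of a Gaussian process, is the extreme case: it has one such basis function for every tuple of the join.

### 1.1 Motivation and Challenges

The coefficients of a kernel model are as numerous as the join tuples, so they cannot be written down quickly. The meaningful task is to compute the model's prediction at a test point, as one does for nearest-neighbour models. Two difficulties remain.

First, the prediction involves the inverse of a dense matrix indexed by the join. A factorisation gives fast access to sums over tuples, but not to this inverse.

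Second, one cannot simply replace the kernel by a few explicit features. Global polynomial or Fourier expansions grow polynomially with the ratio between the extent of the data and the bandwidth. For small bandwidths they can be larger than the flat join.

### 1.2 Contributions

We classify the radial kernels that are positive definite in every dimension. The classification is for data complexity and inverse-polynomial accuracy.

* **Schwartz kernels can be factorised** (Theorem 3.3 and Corollary 3.4). The prediction and the posterior variance at a test point follow from one small cofactor matrix, computed in one pass over any factorisation. No assumption is made on the distribution of the data or on the bandwidth.

* **The other kernels cannot** (Theorems 4.1 and 4.4). For each such kernel and each connected query, beating the worst-case number of feature vectors in the join would speed up satisfiability.

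* **The training objective cannot be factorised for any of these kernels** (Theorem 4.5, for connected queries under SETH). This contrasts with linear regression, where one cofactor matrix yields both predictions and training error.

For a star join of $m\ge2$ relations, each with a feature of its own, the results read as follows. The lower bounds assume SETH and hold for every $\gamma>0$, at a suitable inverse-polynomial accuracy.

| Kernel | One prediction | Training objective |
|---|---|---|
| Gaussian | $N\,\mathrm{polylog}\,N$ | not $O(N^{m-\gamma})$ |
| Gaussian plus a constant | not $O(N^{m-\gamma})$ | not $O(N^{m-\gamma})$ |
| Matérn, Laplace | not $O(N^{m-\gamma})$ | not $O(N^{m-\gamma})$ |
| Rational quadratic, Cauchy | not $O(N^{m-\gamma})$ | not $O(N^{m-\gamma})$ |

### 1.3 Outline

Section 2 fixes the setting. Section 3 gives the algorithm, and Section 4 the lower bounds and the dichotomy. Section 5 discusses related work and Section 6 concludes. The Appendix contains the proofs.

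## 2 Preliminaries

### 2.1 Factorised Joins: A Primer

Throughout, $Q$ is a fixed natural join of $|Q|$ distinct relations. It is *connected* if its hypergraph is connected.

A *factorisation* $F$ of $Q(\mathbf D)$ is a circuit that builds this relation from singletons $\langle A:a\rangle$, using disjoint unions and products over disjoint schemas. Subexpressions may be shared, and different branches may nest the attributes differently. The size $|F|$ is the number of wires. We use two facts.

1. If $\mathbf D$ has at most $N$ tuples, a factorisation of size $O(N^{\mathit{fhtw}(Q)})$ can be computed in time $O(N^{\mathit{fhtw}(Q)}\log N)$ [3].
2. Any aggregate $\sum_{t\in Q(\mathbf D)}\prod_A g_A(t[A])$ can be computed in one bottom-up pass over $F$, by reading unions as sums and products as products.

A nonempty set $X=\{A_1,\dots,A_d\}$ of attributes is designated as the *features*. Its fractional edge cover number is, by duality,
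$$\rho^*(X)=\max\Big\{\sum_j\varphi_j\ :\ \varphi\ge0,\ \sum_{A_j\in R}\varphi_j\le1\text{ for each relation }R\Big\}.$$
The join has $O(N^{\rho^*(X)})$ distinct feature vectors, and this bound is attained [4]. If all attributes are features, then $\rho^*(X)=\rho^*(Q)$.

The values of one designated attribute carry labels in $[-1,1]$. Each of the $n$ join tuples $t$ thus has a feature vector $x_t\in\mathbb R^d$ and a label $y_t$.

### 2.2 Kernel Regression: A Primer

By Schoenberg's theorem [5], the continuous radial functions with $k(0)=1$ that are positive definite in every dimension are exactly the mixtures
$$k(z)=\int_{[0,\infty)}e^{-s\|z\|^2/2}\,d\mu(s),$$
where $\mu$ is a probability measure. A *kernel* in this paper is a nonconstant function of this form. Bandwidths are absorbed by rescaling the features.

Fix a ridge parameter $\lambda>0$ and a test point $x$. Let $K=(k(x_t-x_{t'}))_{t,t'}$ and $\mathbf k=(k(x-x_t))_t$. The *prediction* and the *posterior variance* are
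$$f(x)=y^\top(K+\lambda I)^{-1}\mathbf k,\qquad \mathrm{var}(x)=1-\mathbf k^\top(K+\lambda I)^{-1}\mathbf k .$$
The *training objective* is the minimum of the regularised squared error, which equals $\lambda\,y^\top(K+\lambda I)^{-1}y$.

The problem $\mathrm{Predict}(Q,X,k,c)$ has as input a bound $N$, a labelled database with at most $N$ tuples, $\lambda$, and $x$. All numbers are binary fractions with at most $c\log N$ digits. The output is $f(x)$ up to an additive error $N^{-c}$.

We call $k$ *computable* if it can be evaluated to $b$ bits at $O(b)$-bit arguments in time $2^{o(b)}$. We measure the tails of $\mu$ by
$$\tau(M)=\mu\big([0,\infty)\setminus[1/M,M]\big),\qquad \beta_v=\mu\big([0,16^{-v}]\big)+\mu\big([16^v,16^{v+1}]\big).$$

**Proposition 2.1.** *A kernel is a Schwartz function if and only if $\tau(M)=O(M^{-j})$ for every $j$. If it is not Schwartz, there is an integer $\kappa\ge1$ such that $\beta_v\ge2^{-\kappa v}$ for infinitely many $v$.*

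A non-Schwartz kernel is *regular* if the last inequality holds for all large $v$.

**Example 2.2.** The Gaussian kernel has $\mu=\delta_1$, so it is Schwartz. So are finite mixtures of Gaussians. The following kernels are non-Schwartz and regular.

* The Matérn kernel of order $\nu$, where $1/s$ is Gamma distributed with shape $\nu$. The Laplace kernel is the case $\nu=1/2$.
* The rational quadratic kernels, where $s$ is Gamma distributed. They include the Cauchy and inverse multiquadric kernels.
* Any kernel with a constant component, which models an intercept. Here $\mu(\{0\})>0$. □

## 3 Kernel Regression on Factorised Joins

Translate the features so that the test point is the origin. The prediction is then $y^\top\alpha$, where $\alpha=(K+\lambda I)^{-1}\mathbf k$. Fix a number $\Lambda\ge2$ that bounds $n$ and $1/\lambda$.

### 3.1 Reducing to a Selection

The first step shows that $\alpha$ is negligible outside a small box. Restricting to a box is a selection on each feature separately, so it is compatible with every factorisation.

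**Proposition 3.1.** *Let $M\ge 1$, and let $k$ be a mixture whose measure has mass at most one and is supported on $[1/M,M]$. Put $a=(M\ln(8\Lambda^2))^{-1/2}$. Then*
$$|\alpha_t|\le4\Lambda^{3/2}e^{-a\|x_t\|_\infty}\quad\text{for every tuple }t.$$

The decay rate depends only logarithmically on $n$ and $1/\lambda$. This is essential, since the condition number of $K+\lambda I$ can be as large as the flat join.

### 3.2 Rewriting the Prediction with Cofactors

Inside the box, the kernel is close to a polynomial. Let $\psi(u)$ be a vector of monomials, and let $H$ be a symmetric matrix. Let $\Psi$ have one row $\psi(x_t)^\top$ for each selected tuple. The kernel $\psi(u)^\top H\psi(u')$ has kernel matrix $\Psi H\Psi^\top$, and its cofactor matrix is $\mathrm{Cofactor}=\Psi^\top\Psi$.

**Proposition 3.2.** *If $\Psi H\Psi^\top+\lambda I$ is invertible, then so is $H\cdot\mathrm{Cofactor}+\lambda I$. Moreover,*
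$$(\Psi H\Psi^\top+\lambda I)^{-1}\Psi H\psi(0)=\Psi\theta,\qquad\text{where }\theta=(H\cdot\mathrm{Cofactor}+\lambda I)^{-1}H\psi(0).$$

This leads to the following algorithm. Its parameters are
$$R=\lceil7a^{-1}\ln\Lambda\rceil,\qquad q=\lceil15dMR^2\rceil.$$

1. Interpolate the function $w\mapsto k(\sqrt w\,e_1)$ at $q$ Chebyshev nodes of $[0,4dR^2]$, obtaining a polynomial $P$. Expand $P(\|u-u'\|^2)=\psi(u)^\top H\psi(u')$ in the monomials of degree below $2q$.
2. In one pass over $F$, compute $\mathrm{Cofactor}$ and $\Psi^\top y$ for the tuples with $\|x_t\|_\infty\le R$.
3. Solve for $\theta$. Return $(\Psi^\top y)^\top\theta$ as the prediction and $1-\psi(0)^\top H\cdot\mathrm{Cofactor}\cdot\theta$ as the variance.

**Theorem 3.3.** *Let $k$ be a kernel and $F$ any factorisation of the training dataset. Let $\Lambda\ge\max(n,1/\lambda,1/\varepsilon)$ exceed a constant depending on $d$. Suppose that $1\le M\le\Lambda$ and $\tau(M)\le\Lambda^{-7}$.*

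*Then the algorithm returns $f(x)$ and $\mathrm{var}(x)$ up to an additive error $\varepsilon$. It makes one pass over $F$, and uses $q$ evaluations of $k$ and $O(|F|\,q^d+q^{3d})$ arithmetic operations, where $q=O(M^2\log^3\Lambda)$.*

**Corollary 3.4.** *Let $k$ be a computable Schwartz kernel, and let $Q$ and $X$ be arbitrary.*

1. *For all $c$ and $\gamma>0$, $\mathrm{Predict}(Q,X,k,c)$ is solvable in time $O(N^{\mathit{fhtw}(Q)+\gamma})$. For the Gaussian kernel, the time is $N^{\mathit{fhtw}(Q)}\,\mathrm{polylog}\,N$.*
2. *Let $e\ge1$. Prediction is solvable in time $O(N^{e+\gamma})$ for all $c$ and $\gamma>0$ if and only if $|Q(\mathbf D)|$ is computable in time $O(N^{e+\gamma})$ for all $\gamma>0$.*

Theorem 3.3 also applies to other kernels. For a Matérn kernel of order $\nu>7$, it gives an overhead of $\Lambda^{O(d/\nu)}$. The next section shows that, under SETH, a polynomial dependence on $\Lambda$ cannot be avoided.

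## 4 Kernels that Require the Flat Join

SETH states that for every $\delta<1$ there is a $w$ such that $w$-SAT on $v$ variables cannot be solved in time $O(2^{\delta v})$. Its *almost-everywhere form* also excludes algorithms that are correct only for infinitely many $v$.

**Theorem 4.1.** *Let $k$ be a non-Schwartz kernel, let $Q$ be connected, and let $e\ge1$. Suppose that $\mathrm{Predict}(Q,X,k,c)$ is solvable in time $O(N^e)$ for every $c$, even if only on databases whose labels are all $1$.*

*Then, for all $w$ and $\gamma>0$, there is an algorithm for $w$-SAT that runs in time $O(2^{(e/\rho^*(X)+\gamma)v})$ and is correct for infinitely many $v$. If $k$ is regular, it is correct for all $v$.*

The idea is that a small database can encode a *union* of large sets, and kernel regression can be made to *intersect* them. We split a formula into $r$ groups of clauses. The assignments satisfying one group form a *layer* of points in the join, and the formula is satisfiable exactly when all layers meet at one site. Two steps detect such a meeting.

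### 4.1 Extracting Chains from Predictions

Let $x_{i,a}(u)$ be the point of layer $i$ that encodes the assignment $a$, where $u\in\mathbb Z^r$ specifies a small shift of each layer. Define
$$\Phi(u)=\sum_{\pi}\ \sum_{a_1,\dots,a_r}k\big(x-p_{\pi(1)}\big)\prod_{l=1}^{r-1}k\big(p_{\pi(l)}-p_{\pi(l+1)}\big),\qquad p_i=x_{i,a_i}(u).\tag{1}$$
Here $\pi$ ranges over the permutations of $[r]$, and $a_i$ ranges over the assignments in layer $i$. Each summand is a chain that starts at the test point and visits every layer once. The exact construction is in the Appendix.

**Proposition 4.2.** *For every constant $B$, the value $\Phi(u)$ can be computed to within $2^{-Bv}$ from $2^r$ predictions of inverse-polynomial accuracy.*

### 4.2 Filtering Chains by Finite Differences

For $\emptyset\ne S\subsetneq[r]$, let $\Delta_S$ be the second difference that moves the layers in $S$ together:
$$(\Delta_SG)(u)=2G(u)-G(u+\mathbf 1_S)-G(u-\mathbf 1_S).$$
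Put $\mathcal D=\prod_S\Delta_S^{\,p}$, where $p=(\kappa+1)r$.

A chain that visits two different sites varies smoothly under one of these motions, so $\mathcal D$ almost annihilates it. A chain that stays at one site has a nonnegative Fourier representation, so such chains cannot cancel. Their contribution is visible provided the kernel has polynomially large mass at two polynomially separated scales: a fine one that identifies the site, and a coarse one that reaches the test point. Every non-Schwartz kernel has this property for infinitely many $v$.

The construction has a scale parameter $\eta$, which takes one of two values.

**Proposition 4.3.** *Let $T=2^v$ be large and $\eta\in\{1,T^{-2}\}$. If the layers do not meet, then $|\mathcal D\Phi(0)|=O(T^{r-2p})$. If they meet and $\beta_v\ge T^{-\kappa}$, then $\mathcal D\Phi(0)=\Omega(T^{-\kappa r})$ for at least one of the two values of $\eta$.*

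### 4.3 The Dichotomy

Corollary 3.4 and Theorem 4.1 together give the main result.

**Theorem 4.4.** *Let $k$ be a computable kernel, and let $Q$ be a connected join query with features $X$.*

1. *If $k$ is Schwartz, then $\mathrm{Predict}(Q,X,k,c)$ is solvable in time $O(N^{\mathit{fhtw}(Q)+\gamma})$ for all $c$ and $\gamma>0$.*
2. *Otherwise, for every $e$ with $1\le e<\rho^*(X)$, there is a $c$ for which it is not solvable in time $O(N^e)$. This assumes SETH if $k$ is regular, and almost-everywhere SETH in general.*

For regular non-Schwartz kernels, the weaker Exponential Time Hypothesis already forces an exponent $\Omega(\rho^*(X))$. This is immediate from Theorem 4.1 with $w=3$.

**Theorem 4.5.** *Assume SETH. Let $k$ be any kernel, let $Q$ be connected, and let $1\le e<\rho^*(X)$. For some $c$, the training objective on the inputs of $\mathrm{Predict}(Q,X,k,c)$ cannot be computed to within $N^{-c}$ in time $O(N^e)$.*

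**Example 4.6.** Take the running example of [1]: Shops(Zipcode, Hours), House(Zipcode, Sqm, Price) and TaxBand(Sqm, Tax). Let Price carry the label, and let the other attributes be the features. Then $\mathit{fhtw}(Q)=1$ and $\rho^*(X)=2$.

With the Gaussian kernel, a price can be predicted in time $N\,\mathrm{polylog}\,N$. Under SETH, adding an intercept to the kernel makes high-accuracy prediction require essentially quadratic time. So does switching to any Matérn kernel. □

## 5 Related work

### 5.1 Machine learning over joins

The cofactor approach is due to [1, 2], and extends to polynomial regression and factorisation machines [6]. Sketching accelerates linear regression over joins [7], and linear support vector machines have been treated on stable instances [8]. These models have an explicit list of parameters.

Yang et al. [9] share Gaussian kernel computations across normalised tables. Kronecker methods handle product kernels on full Cartesian grids [10]. We know of no earlier bound below the size of the flat join for high-accuracy kernel regression over arbitrary joins and bandwidths.

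### 5.2 Kernel methods

Polynomial expansion of the Gaussian kernel goes back to the fast Gauss transform [11], and Proposition 3.2 is the usual passage from function space to weight space. The closest algorithm to ours is that of Greengard, Rachh and Barnett [12]. It also makes one pass, over flat data, but its number of basis functions grows as the bandwidth shrinks.

The proof of Proposition 3.1 adapts the conjugation argument of Combes and Thomas [13]. Generic decay rates for matrix inverses deteriorate polynomially with the condition number [14]. Screening for Matérn-type kernels is studied in [15]. Without a ridge, the Gaussian kernel behaves non-locally [16].

### 5.3 Lower bounds

Backurs, Indyk and Schmidt [17] prove SETH lower bounds for kernel regression on flat data whose dimension grows with the input. In our setting the dimension is fixed, and the hardness comes from the join.

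Encoding partial assignments around a shared key follows the reductions for dominating sets and for star queries with projection [18, 19]. We combine this encoding with the extremal databases of [4]. The new ingredient is the filter of Section 4.2, which works for every non-Schwartz kernel.

## 6 Conclusions and Future Work

### 6.1 Conclusions

For the kernels considered here, a single analytic property decides whether factorisation helps with high-accuracy prediction. With a Schwartz kernel, predicting is as easy as counting the join. With any other kernel, and under the stated hypotheses, the exponent is at least that of listing the feature vectors of a connected join.

### 6.2 Future Work

The algorithm makes a pass for each test point, and its overhead is exponential in the number of features. Sharing work between test points is a natural next step.

The lower bounds use a large ridge parameter and high accuracy, and we prove no matching upper bound for the hard kernels. Their complexity at low accuracy remains open, as does their complexity on Cartesian products. The classification also does not cover kernels that are positive definite only in bounded dimension.

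## Appendix: Proofs

Below, $\omega$ is a standard Gaussian vector in $\mathbb R^d$, so that $e^{-s\|z\|^2/2}=\mathbb E\,e^{\mathrm i\sqrt s\,\omega\cdot z}$.

### Proof of Proposition 2.1

Suppose that $k$ is Schwartz. Then $\mu([0,1/M])\le e^{1/2}k(\sqrt M e_1)$ decays faster than any power of $M$. Up to sign, the central difference quotient of $k$ of order $2j$ and step $h$, at $0$ along $e_1$, is
$$h^{-2j}\int\mathbb E\big(2-2\cos(h\sqrt s\,\omega_1)\big)^j\,d\mu(s).$$
It stays bounded as $h\to0$, so Fatou's lemma gives $\int s^jd\mu<\infty$ for every $j\ge0$. Markov's inequality then bounds the upper tail.

Conversely, suppose that $\tau$ decays faster than any power. Then $\mu(\{0\})=0$, and all positive and negative moments of $\mu$ are finite. For a derivative $\partial^J$ of order $j$, scaling gives
$$\|z\|^m\,|\partial^Je^{-s\|z\|^2/2}|\le C s^{(j-m)/2}.$$
Integrating over $\mu$ shows that $k$ is Schwartz.

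Finally, $\tau(16^v)\le\sum_{v'\ge v}\beta_{v'}$. If no $\kappa$ as in the statement exists, $\tau$ therefore decays faster than any power. □

### Proof of Proposition 3.1

Put $L=\ln(8\Lambda^2)$. Fix a coordinate $j$ and a sign, and let $E=\mathrm{diag}(e^{\pm a x_{t,j}})$. For $s\ge1/M$, let $G_s$ be the kernel matrix of $e^{-s\|z\|^2/2}$, and put $b=a/\sqrt s\le L^{-1/2}\le1$.

The symmetric part of $EG_sE^{-1}$ has entries
$$\cosh(az_j)\,e^{-s\|z\|^2/2}=e^{b^2/2}\,\mathbb E\big[\cos(b\omega_j)\,e^{\mathrm i\sqrt s\,\omega\cdot z}\big],\qquad z=x_t-x_{t'}.$$
The cosine is nonnegative unless $|\omega_j|>\pi/(2b)$. This event has probability at most $2e^{-\pi^2L/8}\le2e^{-L}$. Hence, for every real vector $u$,
$$u^\top EG_sE^{-1}u=e^{b^2/2}\,\mathbb E\Big[\cos(b\omega_j)\Big|\sum_tu_te^{\mathrm i\sqrt s\,\omega\cdot x_t}\Big|^2\Big]\ge-4ne^{-L}\|u\|^2\ge-\frac\lambda2\|u\|^2 .$$

Integrate over $s$ and take $u=E\alpha$. This gives
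$$\frac\lambda2\|u\|^2\le u^\top E(K+\lambda I)E^{-1}u=u^\top E\mathbf k .$$
Each entry of $E\mathbf k$ is at most $2$, because $e^{a|z|-sz^2/2}\le e^{b^2/2}$ for real $z$. Thus $\|E\alpha\|\le4\sqrt n/\lambda\le4\Lambda^{3/2}$. For a given $t$, choose $j$ and the sign so that $\pm x_{t,j}=\|x_t\|_\infty$. □

### Proof of Proposition 3.2

The matrices $(H\Psi^\top)\Psi$ and $\Psi(H\Psi^\top)$ have the same nonzero eigenvalues, which gives invertibility. The formula follows from $(\Psi H\Psi^\top+\lambda I)\Psi=\Psi(H\cdot\mathrm{Cofactor}+\lambda I)$. □

### Proof of Theorem 3.3

*A perturbation bound.* Let $K\succeq0$ and $\|\mathbf k\|_\infty\le1$. Suppose that $K'$ and $\mathbf k'$ differ from $K$ and $\mathbf k$ by at most $\delta\le\Lambda^{-2}/2$ in each entry. Then $\|K'-K\|\le\lambda/2$, so $K'+\lambda I$ has an inverse of norm at most $2/\lambda$. The corresponding solutions satisfy
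$$(K'+\lambda I)(\alpha'-\alpha)=\mathbf k'-\mathbf k-(K'-K)\alpha,$$
and $\|\alpha\|\le\sqrt n/\lambda$. Therefore
$$\|\alpha'-\alpha\|_1\le4\Lambda^4\delta.\tag{2}$$

We now change $\alpha$ three times.

*Truncating the mixture.* Let $k_M$ be the mixture with $\mu$ restricted to $[1/M,M]$. It is positive definite, and $|k-k_M|\le\Lambda^{-7}$. By (2), passing to $k_M$ changes $\alpha$ by at most $4\Lambda^{-3}$ in $\ell_1$.

*Selecting the box.* Now work with $k_M$. Let $B$ be the set of tuples with $\|x_t\|_\infty\le R$, and let $O$ be its complement. Proposition 3.1 gives $\|\alpha_O\|_1\le4\Lambda^{5/2}\Lambda^{-7}$. The solution $\alpha'$ of the problem on $B$ alone satisfies
$$(K_{BB}+\lambda I)(\alpha'-\alpha_B)=K_{BO}\,\alpha_O .$$
Hence $\|\alpha'-\alpha_B\|_1\le(n/\lambda)\|\alpha_O\|_1$. After extending $\alpha'$ by zeros, the total change is at most $8\Lambda^{-5/2}$.

*Passing to a polynomial.* Squared distances in the box lie in $[0,4dR^2]$. On this interval, the Taylor polynomial of degree $q-1$ of $w\mapsto k_M(\sqrt w\,e_1)$ has error at most
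$$(2dMR^2)^q/q!\le e^{-q}\le\Lambda^{-7}.$$
So the function interpolated in step 1 is within $2\Lambda^{-7}$ of a polynomial of degree below $q$.

Interpolation at $q$ Chebyshev nodes has Lebesgue constant at most $1+\ln q$ [21]. It follows that $P(\|z\|^2)$ differs from $k_M(z)$ by $O(\Lambda^{-7}\ln q)$ on differences of points in the box. This is at most $\Lambda^{-6}$ for large $\Lambda$, because $M\le\Lambda$. By (2), the new system is invertible, and its solution differs from $\alpha'$ by at most $4\Lambda^{-2}$.

*Accuracy.* By Proposition 3.2, the final vector is $\tilde\alpha=\Psi\theta$, extended by zeros. For large $\Lambda$, it satisfies
$$\|\tilde\alpha-\alpha\|_1\le16\Lambda^{-2}\le\varepsilon/2,$$
where $\alpha$ is the original solution. Since $|y_t|\le1$, the returned prediction $y^\top\tilde\alpha$ is accurate. The returned variance uses $\Psi H\psi(0)$ in place of $\mathbf k_B$. This adds an error of at most $2\Lambda^{-6}\|\tilde\alpha\|_1\le\varepsilon/2$, since $\|\alpha\|_1\le\Lambda^2$.

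*Cost.* Each entry of $\mathrm{Cofactor}$ has the form
$$\sum_t\prod_{j=1}^d\mathbf 1\big[|x_{t,j}|\le R\big]\,x_{t,j}^{m_j},\qquad m_j<4q.$$
The entries of $\Psi^\top y$ have the additional factor $y_t$. There are $O(q^d)$ distinct aggregates, and one pass computes them all. Steps 1 and 3 take $O(q^{3d})$ operations. □

### Proof of Corollary 3.4

Take $\Lambda=N^{c+|Q|}$. By Proposition 2.1, we may take $M=N^{\gamma'}$ for any small $\gamma'>0$, once $N$ is large. For the Gaussian kernel we may take $M=1$.

We next account for bit complexity. It suffices to evaluate $k$ to within $\Lambda^{-7}$, at points whose squared norms are within $\Lambda^{-8}$ of the nodes. Indeed, $k_M$ is $M$-Lipschitz in the squared norm, so the nodal errors are $O(\Lambda^{-7})$. The proof of Theorem 3.3 absorbs such errors.

The coefficients of $P$ can be rounded to $\mathrm{poly}(q,\log N)$ bits. The rest is exact arithmetic on binary fractions of that length, and one exact linear solve. This proves part 1.

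For part 2, suppose that we can count. Each aggregate is a sum of products of at most $d+1$ functions of single attributes, whose values have $b=\mathrm{poly}(q,\log N)$ bits. Splitting these functions by sign and binary digit writes the aggregate as a linear combination of $(2b)^{d+1}$ join sizes of sub-databases. For small $\gamma'$, the total number of counts is $O(N^\gamma)$.

Conversely, rename the database values as distinct numbers in $[0,N^{-c'}]$, for a large constant $c'$. Set all labels and $\lambda$ to $1$, and take $x=0$. Since $k$ is Lipschitz, all kernel values are $1-O(N^{-c'})$. By (2), the prediction is within $N^{-2|Q|-1}$ of $n/(n+1)$. For large $N$, this determines $n\le N^{|Q|}$. □

### The construction for Theorem 4.1

Fix $w$ and $0<\gamma<1$, and write $\rho=\rho^*(X)$ and $T=2^v$. Implicit constants may depend on $k,Q,X,w,\gamma$, but not on $v$, which we take to be large.

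*Layers.* The sparsification lemma [20] rewrites a $w$-CNF, in time $2^{\gamma v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\gamma v}$ $w$-CNFs on the same variables, each with $O(v)$ clauses. Consider one of them.

Split its clauses into a constant number $r\ge2$ of groups, each mentioning at most $\gamma v$ variables. Layer $i$ is the set $Y_i\subseteq\{0,1\}^v$ of assignments that satisfy group $i$. The formula is satisfiable if and only if $\bigcap_iY_i\ne\emptyset$.

A *tag* is a pair consisting of an index $i$ and a satisfying assignment to the variables mentioned in group $i$. Number the tags $1,\dots,G$ once and for all, where $G\le r2^{\gamma v}\le T$. Each $a\in Y_i$ extends exactly one tag with index $i$. We denote its number by $g(i,a)$.

*Sites.* Let $\varphi$ attain $\rho^*(X)$. Partition the variables into blocks $V_1,\dots,V_d$ with $|V_j|\le\lceil\varphi_jv/\rho\rceil$. Let $a^{(j)}$ be the integer whose binary digits are $a|_{V_j}$.

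For $\eta\in\{1,T^{-2}\}$, define the sites and the test point by
$$z(a)=T\eta\,(a^{(1)},\dots,a^{(d)}),\qquad x=-T\eta\,e_1.$$
Distinct sites are at distance at least $T\eta$, and $T\eta\le\|x-z(a)\|\le T^2\eta$.

Put $\zeta=\eta T^{-2p-2}$. For integer shifts with $\|u\|_\infty\le p2^r$, set
$$x_{i,a}(u)=z(a)+\eta u_ie_1+\zeta\,g(i,a)\,(1,\dots,1).$$

*Databases.* For $I\subseteq[r]$, we define a database $\mathbf D(I,u)$. For each tag $g$ whose index $i$ lies in $I$, give every attribute a set of values.

* The feature $A_j$ receives the $j$-th coordinates of the points $x_{i,a}(u)$, where $a$ extends the tag. There are at most $2^{|V_j|}$ of them.
* Every other attribute receives the single value $g$.

Each relation contains, for each of these tags, the Cartesian product of the value sets of its attributes. All labels are $1$.

Every value determines its tag. For feature values, this is because the remainder modulo $\eta$ is $\zeta g$. Since $Q$ is connected, all attributes of a join tuple have the same tag. The join therefore has exactly one tuple for each $i\in I$ and $a\in Y_i$, and its feature vector is $x_{i,a}(u)$.

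By the constraints on $\varphi$, each relation has at most $G\,2^{v/\rho+d}$ tuples. We may thus take $N=\Theta(2^{(\gamma+1/\rho)v})$. The database can be built in time $N\,\mathrm{poly}(v)$, and all its numbers have $O(\log N)$ bits.

### Proof of Proposition 4.2

Let $f_I$ be the prediction on $\mathbf D(I,u)$. The join has at most $rT$ tuples. For $\lambda\ge2rT$, the Neumann series therefore converges, and
$$f_I=\sum_{m\ge1}(-1)^{m-1}\lambda^{-m}\sum_{t_1,\dots,t_m}k(x-x_{t_1})\prod_{l=1}^{m-1}k(x_{t_l}-x_{t_{l+1}}).$$

The alternating sum $\sum_I(-1)^{r-|I|}f_I$ retains exactly the sequences that visit every layer. Those of length $r$ contribute $(-1)^{r-1}\lambda^{-r}\Phi(u)$. The longer ones contribute at most $2(rT/\lambda)^{r+1}$ in absolute value. Hence
$$\Big|\Phi(u)-(-1)^{r-1}\lambda^r\sum_I(-1)^{r-|I|}f_I\Big|\le\frac{2(rT)^{r+1}}{\lambda}.$$
For an integer $B$, choose $\lambda=T^{B+r+2}$, and compute each $f_I$ to within $\lambda^{-r}T^{-B-1}$. □

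### Proof of Proposition 4.3

*A derivative bound.* For $z\ne0$, $j\ge0$ and $0<\vartheta\le1$, we have
$$|\partial_1^jk(z)|\le C_{j,\vartheta}\,\|z\|^{-j}\,k(z)^{1-\vartheta}.\tag{3}$$
To see this, put $h=\sqrt s\,\|z\|$. Then
$$|\partial_1^je^{-s\|z\|^2/2}|\le C_j\|z\|^{-j}h^j(1+h)^je^{-h^2/2}\le C_{j,\vartheta}\|z\|^{-j}e^{-(1-\vartheta)h^2/2}.$$
Integrate over $\mu$ and apply Jensen's inequality.

The operator $\mathcal D$ is a fixed linear combination of shifts of norm at most $p2^r$. For one summand of (1), let $Z$ be the value at $u=0$ after applying $\mathcal D$. There are $O(T^r)$ summands. We distinguish two cases.

**Case 1: the assignments $a_i$ are not all equal.** Let $S=\{i:a_i=a_1\}$, which is a nonempty proper subset of $[r]$. Consider the summand at $u+h\mathbf 1_S$ as a function of a real variable $h\in[-p,p]$.

Only two kinds of factor depend on $h$: the factor containing the test point, and the factors that join $S$ to its complement. All of them have arguments of norm at least $T\eta/2$. By (3), their $j$-th derivatives in $h$ are $O(T^{-j})$. The remaining factors are constants in $[0,1]$.

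By Leibniz's rule, the derivative of order $2p$ of the summand is $O(T^{-2p})$. This derivative bounds the result of applying $\Delta_S^p$. The other operators in $\mathcal D$ commute with $\Delta_S$ and cost a constant factor. Thus
$$|Z|=O(T^{-2p}).\tag{4}$$
If the layers do not meet, all summands fall under this case. This proves the first claim.

**Case 2: all the $a_i$ equal one assignment $a$.** We approximate the factors of the summand in turn.

*The test factor.* This is $k(z-\eta u_{\pi(1)}e_1)$ for a vector $z$ with $T\eta/2\le\|z\|\le2T^2\eta$. By Taylor's theorem and (3), it equals
$$\sum_{j<2p}b_j\,u_{\pi(1)}^j+O(T^{-2p}),\qquad b_0=k(z),\qquad|b_j|=O\big(T^{-j}b_0^{1-j/(2p)}\big).\tag{5}$$

*The other factors.* Factor number $l$ is $k(\eta me_1+\xi_l)$, where $m=u_{\pi(l)}-u_{\pi(l+1)}$. The vector $\xi_l$ comes from the tags. It does not depend on $u$, and $\|\xi_l\|\le\sqrt d\,\eta T^{-2p-1}$.

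Split the mixture at $s=T/\eta^2$.

* Below this point, each Gaussian is $\sqrt s$-Lipschitz. Dropping $\xi_l$ therefore costs $O(T^{-2p})$.
* Above it, the contribution is at most $e^{-T/8}$ if $m\ne0$. If $m=0$, it is a number $c_l$ between $0$ and $\mu((T/\eta^2,\infty))$.

Up to an error $O(T^{-2p})$, the factor is therefore
$$\int_{s\le T/\eta^2}e^{-s\eta^2m^2/2}\,d\mu(s)+c_l\,\mathbf 1[m=0]=\int_{-\pi}^{\pi}e^{\mathrm im\theta}\,d\nu_l(\theta).\tag{6}$$
Here $\nu_l$ is a nonnegative measure of mass at most one. It is the $\mu$-mixture of the wrapped normal distributions of variance $s\eta^2\le T$, plus $c_l$ times the uniform distribution.

*Applying the filter.* Let $\nu=\nu_1\otimes\dots\otimes\nu_{r-1}$, and put
$$\xi(\theta)=\sum_l\theta_l\,(e_{\pi(l)}-e_{\pi(l+1)})\in\mathbb R^r.$$
The product of the expressions (6) is $\int e^{\mathrm i\,\xi(\theta)\cdot u}\,d\nu(\theta)$. On exponentials, the filter acts by
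$$\mathcal D\,e^{\mathrm i\,\xi\cdot u}=\chi(\xi)^{2p}\,e^{\mathrm i\,\xi\cdot u},\qquad\chi(\xi)=\prod_S2\sin\Big(\tfrac12\sum_{i\in S}\xi_i\Big).$$
Differentiating this identity in the coordinate $\xi_{\pi(1)}$ and using (5), we obtain
$$Z=\sum_{j<2p}b_jm_j+O(T^{-2p}),\qquad m_j=\int\big[(-\mathrm i\,\partial_{\pi(1)})^j\chi^{2p}\big](\xi(\theta))\,d\nu(\theta).$$

The function $\chi$ is real, and it and its derivatives are bounded. Hence $m_0\ge0$. Since $\nu$ has mass at most one, Hölder's inequality gives
$$|m_j|\le C\int|\chi|^{2p-j}\,d\nu\le C\,m_0^{1-j/(2p)}.$$

Put $\sigma=b_0m_0\ge0$. For $1\le j<2p$, Young's inequality yields
$$|b_jm_j|\le C\,(T^{-2p})^{j/(2p)}\,\sigma^{1-j/(2p)}\le\frac{\sigma}{4p}+C'T^{-2p}.$$
Consequently,
$$Z\ge\sigma/2-O(T^{-2p}).\tag{7}$$

*The size of $\sigma$.* Let $J$ be a fixed compact subinterval of $(0,\infty)$, and let $\mu_J=\mu(\{s:s\eta^2\in J\})$. Wrapped normal densities with variance in $J$ are bounded below by a positive constant. So each $\nu_l$ dominates $\Omega(\mu_J)$ times the uniform distribution.

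The path $\pi(1),\dots,\pi(r)$ crosses the cut defined by each $S$. Each sum $\sum_{i\in S}\xi_i(\theta)$ is therefore a nonzero linear form in $\theta$, and $\chi(\xi(\theta))\ne0$ almost everywhere. It follows that
$$m_0=\Omega(\mu_J^{\,r-1}).\tag{8}$$
Also, $b_0\ge k(2T^2\eta\,e_1)$, because $k$ is radially nonincreasing.

If $\beta_v\ge T^{-\kappa}$, then one of the following holds.

* We have $\mu([T^4,16T^4])\ge T^{-\kappa}/2$. Take $\eta=T^{-2}$ and $J=[1,16]$. Then $b_0\ge k(2e_1)>0$ and $\mu_J\ge T^{-\kappa}/2$.
* We have $\mu([0,T^{-4}])\ge T^{-\kappa}/2$. Take $\eta=1$ and a fixed $J$ with $\mu(J)>0$, which exists because $k$ is nonconstant. Then $b_0\ge e^{-2}T^{-\kappa}/2$, and $\mu_J$ is a positive constant.

In both situations, $\sigma=\Omega(T^{-\kappa r})$.

If the layers meet, at least one summand falls under Case 2. By (4) and (7), every summand contributes at least $-O(T^{-2p})$. Therefore
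$$\mathcal D\Phi(0)\ge\Omega(T^{-\kappa r})-O(T^{r-2p}).$$
Since $2p-r=2\kappa r+r$, the first term dominates. □

### Proof of Theorem 4.1

For each sparse formula and both values of $\eta$, compute $\mathcal D\Phi(0)$ to within $T^{-\kappa r-2}$. By Proposition 4.2, this takes a constant number of calls to $\mathrm{Predict}(Q,X,k,c)$, for a sufficiently large constant $c$. Accept if some result exceeds $T^{-\kappa r-1}$.

By Proposition 4.3, this is correct for every large $v$ with $\beta_v\ge2^{-\kappa v}$. Proposition 2.1 provides infinitely many such $v$. If $k$ is regular, all large $v$ qualify, and the finitely many others are handled by exhaustive search.

The running time is
$$2^{\gamma v}\,\mathrm{poly}(v)\,N^e=O\big(2^{(e/\rho+(e+2)\gamma)v}\big).$$
Since $\gamma$ can be arbitrarily small, the theorem follows. □

### Proof of Theorem 4.5

Use the same databases, with $\eta=1$ and $\kappa=1$. As all labels are $1$, the training objective divided by $\lambda$ is $\mathbf 1^\top(K+\lambda I)^{-1}\mathbf 1$. Its Neumann series is the one in Proposition 4.2, with the test factor replaced by $1$.

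The proof of Proposition 4.3 then applies with $b_0=1$ and $b_j=0$ for $j\ge1$. Choose a fixed $J$ with $\mu(J)>0$. By (8), $\sigma=\Omega(1)$ for every large $v$, with no condition on the tails of $\mu$.

An $O(N^e)$ algorithm for every $c$ would thus solve $w$-SAT in time $O(2^{(e/\rho+\gamma)v})$, for all $w$ and $\gamma>0$. For $e<\rho$, this contradicts SETH. □
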